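\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title[Spectral convergence uniformly in the index]{Sharp Spectral Convergence Rate of the Graph Laplacian, Uniformly in the Eigenvalue Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the normalized graph Laplacian built from $n$ random points on a closed $d$-dimensional manifold with a Gaussian kernel of bandwidth $h$. For a Lipschitz density, we show that the relative sampling error of the $i$-th eigenvalue is at most
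$$\sqrt{i^{1-1/d}/n}+1/(nh^d),$$
up to logarithms. The bound holds for all $i\lesssim h^{-d}$ simultaneously, needs no eigen-gap, and requires only $nh^d\gtrsim\log(1/h)$. Both terms are attained on the sphere. We also bound the error of eigenfunctions in $L^2$ and $L^\infty$, with explicit dependence on the index.
\end{abstract}

\maketitle

\section{Introduction}

Laplacian eigenmaps, diffusion maps and spectral clustering use the eigenpairs of a graph Laplacian built from $n$ points with a kernel of bandwidth $h$. If the points are drawn from a $d$-dimensional manifold, these eigenpairs approximate those of an integral operator~\cite{LBB}, which in turn approximate those of a Laplace operator~\cite{BN}. Wang~\cite{Wang} bounded the first of the two errors, the sampling error, when $h$ varies with $n$. For one fixed simple eigenvalue, his main theorem gives $O(n^{-1/2}h^{-5d-3})$ for the eigenvalue and $O(n^{-1/2}h^{-4d-3})$ for the eigenfunction in $L^\infty$.

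For a fixed index, much better rates are now known; we quote them without logarithms. Calder and Garc\'ia Trillos~\cite{CG} obtained the total error $n^{-1/(d+4)}$, and $L^\infty$ bounds appear in~\cite{CGL,DWW}. Cheng and Wu~\cite{CW} bounded the relative sampling error of eigenvalues by $(nh^d)^{-1/2}$, which gives the total error $n^{-2/(d+4)}$. Garc\'ia Trillos, Li and Venkatraman~\cite{GLV} proved this rate for eigenpairs, with eigenfunctions measured in $H^1$, and showed that it is minimax for that joint loss. Gaussian fluctuations of size $n^{-1/2}$ were found in~\cite{LGLS} and by Bae and Polonik~\cite{BP}, whose expansion has a remainder $(nh^{d+4})^{-1}$. Other estimators, which use knowledge of the manifold, are studied in~\cite{CD}.

A kernel of bandwidth $h$ resolves about $h^{-d}$ eigenvalues, and less is known about this whole range. The bound of~\cite{GLV} allows $i\lesssim h^{-1}$. The method of~\cite{BIK,GGHS} allows large indices, with relative sampling error $(nh^d)^{-1/d}$ for $d\ge3$. Wahl~\cite{Wahl24} treats all indices without an eigen-gap, with absolute error $(nh^d)^{-1/2}$ in the scaling used here. For sparse Poisson clouds in Euclidean domains, Armstrong and Venkatraman~\cite{AV} obtain the relative error $(i/n)^{1/d}$. Index-dependent bounds for kernel matrices, as opposed to Laplacians, are studied in~\cite{Araya,SW}.

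In this paper, we determine the worst-case sampling error of eigenvalues over the range $i\lesssim h^{-d}$, up to logarithms. The relative error is at most $\sqrt{i^{1-1/d}/n}+(nh^d)^{-1}$ (Theorem~\ref{thm:main}), and neither term can be improved (Theorem~\ref{thm:low}). At every index, this is smaller than $(nh^d)^{-1/2}$ by a factor $h^{1/2}+(nh^d)^{-1/2}$ or better. For $d\geq3$, it follows that polynomially many eigenvalues converge together at the rate $n^{-2/(d+2)}$. In every dimension, about $n^{d/(d+1)}$ frequencies of the limiting operator are recovered with vanishing absolute error (Corollary~\ref{cor:main}).

We measure the perturbation against a weight given by the distance to the eigenvalue of interest. This idea comes from the relative perturbation theory of Jirak and Wahl~\cite{JW,Wahl19}; see also~\cite{Wahl24,SW}. We apply it to the pair of Dirichlet and mass forms, and replace the eigen-gap by a free parameter. The exponent $1-1/d$ comes from H\"ormander's spectral cluster bound~\cite{Hor}, which we transfer to the integral operator. For related work on random Schr\"odinger operators on manifolds, see~\cite{CMS}. Comparison with the heat semigroup is a standard device in this subject~\cite{BN,CW,Wahl24}.

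\section{Background}

\subsection{Graph Laplacian}
Let $X=\{x_1,\dots,x_n\}$ be an i.i.d.\ sample from a probability measure $P$ on $M\subset\R^D$, and let $P_n$ be its empirical measure. Put
$$w(x,y)=(\pi h^2)^{-d/2}e^{-|x-y|^2/h^2},\qquad d_h(x)=\int w(x,y)\,dP(y),$$
$$T_hf(x)=\int \frac{w(x,y)f(y)}{\sqrt{d_h(x)d_h(y)}}\,dP(y),\qquad Af(x)=\frac1{d_h(x)}\int w(x,y)f(y)\,dP(y).$$
Replacing $P$ by $P_n$ defines $d_{n,h}$, $T_{n,h}$ and $A_n$. The constant in $w$ cancels, so $T_h$ and $T_{n,h}$ are the operators of~\cite{Wang}. On functions on $X$, the operator $I-T_{n,h}$ is the symmetric normalized graph Laplacian.

Let $0=\mu_1<\mu_2\le\cdots$ be the eigenvalues of $I-T_h$, with eigenfunctions $u_j$ orthonormal in $L^2(P)$. Let $0=\hat\mu_1<\hat\mu_2\le\dots\le\hat\mu_n$ be those of the graph Laplacian, with eigenvectors $\hat u_j$ of unit norm in $L^2(P_n)$. All these eigenvalues lie in $[0,1]$, since the Gaussian kernel is positive definite. We extend $\hat u_j$ to $M$ by $\hat u_j=T_{n,h}\hat u_j/(1-\hat\mu_j)$.

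The proofs use the conjugate operator $L=I-A$. Write $f_{xy}=f(x)-f(y)$ and
$$\MM(f,g)=\langle f,g\rangle=\int fg\,d_h\,dP,\qquad \EE(f,g)=\langle Lf,g\rangle=\frac12\iint w\,f_{xy}\,g_{xy}\,dP\,dP.$$
The functions $\phi_j=d_h^{-1/2}u_j$ are smooth and orthonormal for $\langle\cdot,\cdot\rangle$, and $L\phi_j=\mu_j\phi_j$. The empirical forms are denoted by $\MM_n=\langle\cdot,\cdot\rangle_X$ and $\EE_n$. The norms of the two inner products are $\|\cdot\|$ and $\|\cdot\|_X$. For any bilinear form we abbreviate $Q(f,f)$ to $Q(f)$.

\subsection{Heat Kernel and Concentration}
Let $M$ be smooth, closed and connected. Let $\rho$ be its geodesic distance, $\Delta\ge0$ its Laplace--Beltrami operator, and $G_t$ the kernel of $e^{-t\Delta}$. We use the following known results.

\begin{itemize}
\item[(F1)] For each $j\ge0$ and for bounded $t$, $|\nabla_x^jG_t(x,y)|\le Ct^{-(d+j)/2}e^{-c\rho^2/t}$. For $t\geq1$, $G_t\le C$~\cite{CLY}.
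\item[(F2)] For small $\rho$ and $t$, $G_t=(4\pi t)^{-d/2}e^{-\rho^2/4t}(1+O(\rho^2+t))$ uniformly~\cite{Kannai}.
\item[(F3)] The $j$-th eigenvalue of $\Delta$ is of order $j^{2/d}$ for $j\ge2$. The spectral projection $\chi_j$ of $\sqrt\Delta$ on $[j-1,j)$ satisfies $\|\chi_j\|_{L^2\to L^\infty}\le Cj^{(d-1)/2}$ for $j\geq1$~\cite{Hor}.
\item[(F4)] Let $Y_1,\dots,Y_n$ be i.i.d.\ symmetric $N\times N$ matrices with $0\le Y_1\le b$ and $\Ex Y_1\le a$. With probability at least $1-2Ne^{-v}$, their average is within $C(\sqrt{abv/n}+bv/n)$ of $\Ex Y_1$ in operator norm~\cite[Theorem 1.4]{Tropp}.
\end{itemize}

\subsection{Notation}
From now on $t=h^2/4$, $S=e^{-t\Delta}$ and $\nu=P_n-P$. The norm $\|\cdot\|_q$, and integrals with no measure indicated, refer to the volume measure. We set
$$\partial f=\sum_{j=1}^{4d}h^j|\nabla^jf|,\qquad \|f\|_{(q)}=\|f\|_q+\|\partial f\|_q,$$
$$[f]=\sup_{x,y}\frac{|f_{xy}|}{\rho(x,y)+h},\qquad \tn f_\omega=\|f\|_\infty+\frac{[f]}{\omega}.$$
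A seminorm like $[f]$ is used in~\cite{CGL}. The symbol $\bar w$ denotes $h^{-d}e^{-a|x-y|^2/h^2}$, where the constant $a>0$ may decrease from line to line. Thus $\bar w$ absorbs powers of $\rho/h$, and $\int\bar w(x,y)\,dy\le C$. We have $c\rho\le|x-y|\le\rho$ and $|x-y|^2=\rho^2+O(\rho^4)$. Differentiation, (F1) and (F2) therefore give
\begin{equation}\label{eq:w}
h^{j+j'}|\nabla_x^j\nabla_y^{j'}w|\le C\bar w\quad(j,j'\le 4d),\qquad |w-G_t|\le Ch^2\bar w .
\end{equation}

\section{Main results}

\subsection{Spectral Convergence}

\begin{assumption}\label{as}
(1) $M$ is a smooth, compact, connected $d$-dimensional submanifold of $\R^D$ without boundary;
(2) $P$ has a density $p$ with $c_p\le p\le 1/c_p$ for some $c_p>0$;
(3) $p$ is Lipschitz.
\end{assumption}

Fix $\tau\in(0,1/8)$, as small as desired, and let $\II=\{i\ge2:\mu_i\le1-8\tau\}$. By Lemma~\ref{lm:energy}, the largest element of $\II$ is of order $h^{-d}$, and $\mu_i\asymp h^2i^{2/d}$ on $\II$. For $\delta\in(0,1)$ and $\gamma\in(0,1]$, put
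$$\ell=\log\frac2{h\delta},\qquad \eps=\sqrt{\frac{\ell}{nh^d}},\qquad
\theta_i=\sqrt{\frac{\ell\, i^{1-1/d}}n}+\frac{\ell\,(h^{-d}+i\log i)}{n},$$
$$m_i(\gamma)=i^{1-1/d}+\gamma\, i\log i,\qquad
\beta_i(\gamma)=\Big(\frac{\ell\, m_i(\gamma)}{n\gamma^2}+\frac{\eps^2}{\gamma}\Big)^{1/2}.$$

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, there are constants $C_0,C_1,c_1,h_0>0$ with the following property. If $h\le h_0$ and $nh^d\ge C_0\ell$, then with probability at least $1-\delta$ the statements below hold for all $i\in\II$ and all $\gamma\in(0,1]$.
\begin{itemize}
\item[(a)] $|\hat\mu_i-\mu_i|\le C_1\,\mu_i\min\{\theta_i,\eps\}$.
\item[(b)] If $\beta_i(\gamma)\le c_1$, there is $u\in\spn\{u_j:|\mu_j-\mu_i|<\gamma\mu_i\}$ with $\|u\|_{L^2(P)}=1$ and
$$\|\hat u_i-u\|_{L^2(P)}+h^{d/2}\|\hat u_i-u\|_\infty\le C_1\beta_i(\gamma).$$
\item[(c)] If in addition $nh^d\ge C_0\ell^3$, the same $u$ satisfies
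$$\|\hat u_i-u\|_\infty\le C_1\sqrt{m_i(\gamma)}\,\big(\beta_i(\gamma)+\eps\log(1/h)\big).$$
\end{itemize}
Without Assumption~\ref{as}(3), statement (a) holds with $\eps$ in place of the minimum, and (b) holds with $\eps/\gamma$ in place of $\beta_i(\gamma)$.
\end{theorem}

The constants, here and in the proof, depend only on $M$, $c_p$, $\tau$ and, where (3) is used, the Lipschitz constant of $p$. They do not depend on $i$ or on the spacing of the eigenvalues near $\mu_i$.

To compare with~\cite{Wang}, let $0=\Lambda_1<\Lambda_2\le\cdots$ be the eigenvalues of the weighted Laplacian $\Delta_P=-p^{-2}\operatorname{div}(p^2\nabla\,\cdot\,)$. Suppose that $p$ is continuous, $i\ge2$ is fixed and $\Lambda_i$ is simple. Then $4\mu_j/h^2\to\Lambda_j$ for each $j$ (Section~\ref{sec:cor}), so a fixed small $\gamma$ forces $u=\pm u_i$. Up to powers of $\ell$, the bounds are as follows.
\begin{center}
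\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & $|\hat\mu_i-\mu_i|$ & $\|\hat u_i\mp u_i\|_\infty$\\ \hline
\cite{Wang} & $n^{-1/2}h^{-5d-3}$ & $n^{-1/2}h^{-4d-3}$\\
Theorem~\ref{thm:main}, continuous $p$ & $n^{-1/2}h^{2-d/2}$ & $n^{-1/2}h^{-d}$\\
Theorem~\ref{thm:main}, Lipschitz $p$ & $n^{-1/2}h^2+n^{-1}h^{2-d}$ & $n^{-1/2}h^{-d/2}$
\end{tabular}
\end{center}
Normalizing the eigenfunctions in $L^\infty$, as in~\cite{Wang}, costs at most a factor $2$.

We estimate $\Lambda_i$ by $\hat\Lambda_i=-4h^{-2}\log(1-\hat\mu_i)$.

\begin{corollary}\label{cor:main}
Assume also that $p\in C^2$, and fix $B>0$. If $h\le h_0$ and $nh^d\ge C_0\ell$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:cor}
|\hat\Lambda_i-\Lambda_i|\le C\Lambda_i(h^2+\theta_i)\qquad\text{for all }2\le i\le Bh^{-d}.
\end{equation}
The constants now depend on $M$, $p$ and $B$. In particular:
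\begin{itemize}
\item[(a)] For $h=(\log n/n)^{1/(d+2)}$ and large $n$, with probability at least $1-1/n$,
$$\frac{|\hat\Lambda_i-\Lambda_i|}{\Lambda_i}\le C\Big(\frac{\log n}n\Big)^{\frac2{d+2}}+C\sqrt{\frac{i^{1-1/d}\log n}{n}}\qquad\text{for all }2\le i\le Bh^{-d}.$$
\item[(b)] If $h\to0$ and $nh^{d+1}/\log^2n\to\infty$, then $\max_{i\le Bh^{-d}}|\hat\Lambda_i^{1/2}-\Lambda_i^{1/2}|\to0$ in probability.
\end{itemize}
\end{corollary}

For $d\ge3$, the first term in (a) dominates for all $i\le(n/\log n)^{\frac{d(d-2)}{(d-1)(d+2)}}$. Part (b) covers $n^{d/(d+1)}$ frequencies, up to logarithms. A relative error $(nh^d)^{-1/2}$ would cover only $n^{d/(d+2)}$.

\subsection{Lower Bounds: The Sphere}

\begin{theorem}\label{thm:low}
Let $P$ be uniform on the unit sphere $\Sb^d\subset\R^{d+1}$, and take $\delta=1/16$ in the definition of $\ell$. There are $c,C,h_0>0$, depending only on $d$, with the following property. Let $h\le h_0$ and $nh^d\ge C\ell$. Let $k\geq1$, let $i$ be the dimension of the space of spherical harmonics of degree at most $k$, and suppose that $i\le ch^{-d}$. Put $e_i=\max_{j\le i}|\hat\mu_j-\mu_j|/\mu_i$. Then each of the inequalities
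\begin{equation}\label{eq:low}
e_i\ge c\sqrt{\frac{i^{1-1/d}}n}-\frac{C\ell^2}{nh^d},\qquad\qquad e_i\ge\frac c{nh^d}
\end{equation}
holds with probability at least $1/8$.
\end{theorem}

Let $r_i=\sqrt{i^{1-1/d}/n}+(nh^d)^{-1}$. The larger of the two right-hand sides in~\eqref{eq:low} is at least $c'\ell^{-2}r_i$, while Theorem~\ref{thm:main}(a) gives $e_i\le C'\ell^2r_i$. Hence the eigenvalue bound is sharp in $n$, $h$ and $i$, up to logarithms. The exponent $d+1$ in Corollary~\ref{cor:main}(b) is sharp as well; see Section~\ref{sec:cor}.

\section{Proof of Theorem~\ref{thm:main}: The Upper Bounds}

The proof has four steps. Step I bounds $\nu$ at the scale $h$, which controls all terms that are quadratic in $\nu$. Step II bounds the linear terms by a spectral cluster estimate. Steps III and IV are deterministic, and treat eigenvalues and eigenfunctions. By the choice of $h_0$ and $C_0$, we may take $h$ and $\eps$ as small as needed. Throughout,
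$$V=\spn\{\phi_j:\mu_j\le1-\tau\}.$$

\subsection{Step I: Bounds at the Scale of the Kernel}
This step uses only Assumption~\ref{as}(1) and (2). They imply $d_h\asymp1$, and hence $\|f\|\asymp\|f\|_2$.

\begin{lemma}\label{lm:emp}
There is an event $\Omega$ of probability at least $1-\delta/2$ on which, for all smooth functions $F$ on $M$ and $F'$ on $M\times M$,
$$|\nu F|\le C\eps\|F\|_{(1)},\qquad |(\nu\otimes\nu)F'|\le C\eps^2\sum_{j,j'\le4d}h^{j+j'}\iint|\nabla_x^j\nabla_y^{j'}F'|.$$
\end{lemma}

\begin{proof}
Let
$$J=(I+h^2\Delta)^{-d}=\frac1{(d-1)!}\int_0^\infty v^{d-1}e^{-v}e^{-vh^2\Delta}\,dv.$$
Its kernel is nonnegative and has integral $1$ in each variable. By (F1) it is at most $Ch^{-d}$. So $J\nu(x)$ is an average of $n$ independent centered variables whose absolute values and variances are at most $Ch^{-d}$. The moment form of Bernstein's inequality gives $\Ex|J\nu(x)|^\ell\le(C\eps)^\ell$. Integrating in $x$ and using Markov's inequality, we get $\|J\nu\|_\ell\le C\eps$ with probability at least $1-e^{-\ell}\geq 1-\delta/2$.

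On this event, Jensen's inequality shows that $\xi=J^2\nu$ satisfies
$$\|\xi\|_\infty\le(Ch^{-d})^{1/\ell}\|J\nu\|_\ell\le C\eps .$$
Now use the identity $\nu F=\int\xi\,(I+h^2\Delta)^{2d}F$, in one variable or in both.
\end{proof}

The same kernel bound gives $\|J\|_{L^2\to L^\infty}\le Ch^{-d/2}$, and hence
\begin{equation}\label{eq:sob}
\|f\|_\infty\le Ch^{-d/2}\|f\|_{(2)}.
\end{equation}

\begin{lemma}\label{lm:energy}
We have $\iint\bar wf_{xy}^2\le C\EE(f)$ for $f\in L^2$, and $\iint\bar w|f_{xy}|^q\le C\|\partial f\|_q^q$ for smooth $f$ and $q=1,2$. Moreover, $\dim V\le Ch^{-d}$, and $\mu_j\asymp\min\{1,h^2j^{2/d}\}$ for $j\ge2$.
\end{lemma}

\begin{proof}
Let $\{z_a\}$ be a maximal $h$-separated set and $B_a=B(z_a,h)$. Let $o_a$ be the average of $|f_{xy}|^q$ over $B(z_a,4h)^2$. Given $a,b$, put $j=1+\lfloor\rho(z_a,z_b)/h\rfloor$. Following a geodesic, we join $z_a$ to $z_b$ in at most $j$ steps of length at most $3h$, through net points in $B(z_a,(j+1)h)$. Comparing the means of $f$ on consecutive balls, we see that the average of $|f_{xy}|^q$ over $B_a\times B_b$ is at most
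$$Cj^q\sum_{a':\,\rho(z_{a'},z_a)\le(j+1)h}o_{a'} .$$
On $B_a\times B_b$ we have $\bar w\le Ch^{-d}e^{-cj^2}$. For given $j$, each $a'$ occurs for at most $Cj^{2d}$ pairs $(a,b)$. Therefore $\iint\bar w|f_{xy}|^q\le Ch^d\sum_ao_a$.

The balls $B(z_a,4h)$ have bounded overlap. The first inequality follows because $w\ge ch^{-d}$ on $B(z_a,4h)^2$. The second follows from the Poincar\'e inequality on these balls.

The bound on $\dim V$ holds because $\sum_j(1-\mu_j)^2\le C\iint w^2\le Ch^{-d}$. Finally, \eqref{eq:w} and the first inequality give
$$\int f(I-S)f=\frac12\iint G_t\,f_{xy}^2\asymp\EE(f).$$
The min-max principle and (F3) give the order of $\mu_j$.
\end{proof}

The parts of $\EE_n-\EE$ and $\MM_n-\MM$ that are linear in $\nu$ are $\nu\Gamma$ and $\nu\Theta$, where
$$\Gamma_x(f)=\int w(x,y)f_{xy}^2\,dP(y),\qquad\Theta_x(f)=\int w(x,y)\big(f(x)^2+f(y)^2\big)\,dP(y).$$
These forms are nonnegative, and $P\Gamma=2\EE$, $P\Theta=2\MM$.

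\begin{lemma}\label{lm:op}
On $\Omega$ we have $\|d_{n,h}-d_h\|_{(\infty)}\le C\eps$. Moreover, for smooth $f,g$ and $(q,q')\in\{(2,2),(\infty,1)\}$:
\begin{itemize}
\item[(a)] $\|Af\|_{(2)}\le C\|f\|$, $\ \|A_nf\|_{(2)}\le C\|f\|_X$ and $\|\partial A_nf\|_\infty\le Ch[f]$;
\item[(b)] if $f\in V$, then $\|\partial f\|_2^2\le C\EE(f)$, and hence $\|f\|_{(2)}\le C\|f\|$;
\item[(c)] $\|(A_n-A)f\|_{(q)}\le C\eps\|\partial f\|_q$;
\item[(d)] $|(\EE_n-\EE)(f,g)|\le C\eps\|\partial f\|_q\|\partial g\|_{q'}$ and $|(\MM_n-\MM)(f,g)|\le C\eps\|f\|_{(q)}\|g\|_{(q')}$;
\item[(e)] $|(\EE_n-\EE-\nu\Gamma)(f)|\le C\eps^2\|\partial f\|_2^2$ and $|(\MM_n-\MM-\nu\Theta)(f)|\le C\eps^2\|f\|_{(2)}^2$.
\end{itemize}
In particular, $\|f\|_X\le C\|f\|_{(2)}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lm:emp} and~\eqref{eq:w} give the bound on $d_{n,h}-d_h$, and also $\int\bar w(x,y)\,dP_n(y)\le C$. It follows that $1/d_h$ and $1/d_{n,h}$ are bounded in $\|\cdot\|_{(\infty)}$.

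Since $A1=1$, for every constant $b$ we have $\partial Af(x)\le C\int\bar w(x,y)|f(y)-b|\,dP(y)$. The same holds for $A_n$ and $P_n$. Taking $b=0$ or $b=f(x)$ and using Cauchy--Schwarz gives (a). By Lemma~\ref{lm:energy}, it also gives $\|\partial Af\|_2^2\le C\EE(f)$. If $f\in V$, then $f=Af'$ with $\EE(f')\le\tau^{-2}\EE(f)$. This proves (b).

For every constant $b$,
$$(A_n-A)f=\frac1{d_{n,h}}\int w(\cdot,y)(f(y)-b)\,d\nu(y)+\Big(\frac1{d_{n,h}}-\frac1{d_h}\Big)\int w(\cdot,y)(f(y)-b)\,dP(y).$$
Differentiate at a point $x$, then put $b=f(x)$ and apply Lemma~\ref{lm:emp} in $y$. For $0\le j\le4d$ this gives
$$h^j|\nabla^j(A_n-A)f(x)|\le C\eps\int\bar w(x,y)\big(|f_{xy}|+\partial f(y)\big)\,dy.$$
Now (c) follows from Lemma~\ref{lm:energy} if $q=2$, and from $|f_{xy}|\le(\rho/h)\|\partial f\|_\infty$ if $q=\infty$.

For (d) and (e), write $P_n\otimes P_n-P\otimes P=\nu\otimes P+P\otimes\nu+\nu\otimes\nu$. For $j,j'\le4d$,
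$$h^{j+j'}|\nabla_x^j\nabla_y^{j'}(wf_{xy}g_{xy})|\le C\bar w\,\big(|f_{xy}|+\partial f(x)+\partial f(y)\big)\big(|g_{xy}|+\partial g(x)+\partial g(y)\big).$$
By H\"older's inequality and Lemma~\ref{lm:energy}, the right-hand side has integral at most $C\|\partial f\|_q\|\partial g\|_{q'}$. Apply Lemma~\ref{lm:emp} in the variables that carry $\nu$; no derivative falls on $p$. The linear terms gain a factor $\eps$ and the quadratic term gains $\eps^2$. For $\MM_n$, argue in the same way with the kernel $\frac12w(x,y)(fg(x)+fg(y))$.
\end{proof}

\subsection{Step II: Spectral Clusters and the Linear Terms}
In this step $p$ is Lipschitz, so that $d_h=p+O(h)$. By~\eqref{eq:w}, the kernel of $A-S$ with respect to volume is $O(h\bar w)$. Since $(A-S)1=0$, we get $|(A-S)f(x)|\le Ch\int\bar w|f_{xy}|\,dy$. Hence
\begin{equation}\label{eq:AS}
\|(A-S)f\|_\infty\le Ch^2[f],\qquad\|(A-S)f\|_2\le Ch\,\EE(f)^{1/2}.
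\end{equation}
Let $c_0\in(0,1]$ be a constant with $\sqrt{\mu_2}\geq c_0h$. We begin with a regularity estimate.

\begin{lemma}\label{lm:reg}
There is a constant $\sigma>0$ such that, for $c_0\le\omega\le2/h$, $0\le z\le\min\{1-\tau,2h^2\omega^2\}$ and continuous $f$,
$$\tn f_\omega\le C\|e^{-\sigma\Delta/\omega^2}f\|_\infty+\frac C{h\omega}\sum_{0\le l\le(h\omega)^{-2}}\frac{\|S^l(L-z)f\|_\infty}{\sqrt{l+1}}.$$
The first term is at most $C\omega^{d/2}\|f\|$, and the second is at most $C(h\omega)^{-2}\|(L-z)f\|_\infty$.
\end{lemma}

\begin{proof}
Put $F=(L-z)f$ and $r=\lceil\kappa^2(h\omega)^{-2}\rceil$, with $\kappa\in(0,1]$ to be chosen. Iterating $(1-z)f=Sf+(A-S)f+F$ gives
$$f=(1-z)^{-r}S^rf+\sum_{l<r}(1-z)^{-l-1}S^l\big((A-S)f+F\big).$$
Here $(1-z)^{-r}\le e^{rz/\tau}\le e^{3/\tau}$. For $l\le r$ we have $h\omega\sqrt{l+1}\le3$, and so
\begin{equation}\label{eq:Sl}
\tn{S^lg}_\omega\le\frac{C\|g\|_\infty}{h\omega\sqrt{l+1}} .
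\end{equation}
This uses (F1) for $l\ge1$, and $[g]\le2\|g\|_\infty/h$ for $l=0$. By~\eqref{eq:AS} and~\eqref{eq:Sl}, the terms containing $A-S$ contribute at most
$$Ch\sqrt r\,\tn f_\omega\le C(\kappa/c_0+h)\tn f_\omega,$$
with $C$ independent of $\kappa$. Choose $\kappa$ and $h_0$ so that this is at most $\frac12\tn f_\omega$.

For the terms containing $F$, apply~\eqref{eq:Sl} with exponent $\lceil l/2\rceil$ to $g=S^{\lfloor l/2\rfloor}F$. Finally, put $\sigma=\kappa^2/8$. Then $rt\ge2\sigma/\omega^2$, so $\tn{S^rf}_\omega\le C\|e^{-\sigma\Delta/\omega^2}f\|_\infty$ by (F1). The last sentence of the lemma follows from (F1) and $\|SF\|_\infty\le\|F\|_\infty$.
\end{proof}

Next we transfer H\"ormander's bound to $L$. For $1\le k\le\lceil1/h\rceil$, let $V_k$ be the span of those $\phi_j\in V$ with $(k-1)h\le\sqrt{\mu_j}<kh$. Then $V=\bigoplus_kV_k$.

\begin{lemma}\label{lm:cluster}
For $f\in V_k$ we have $\tn f_k\le Ck^{(d-1)/2}\|f\|$.
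\end{lemma}

\begin{proof}
Let $k_0$ be a large constant. If $k<k_0$, then $\dim V_k\le C$ by Lemma~\ref{lm:energy}. In this case it suffices to apply Lemma~\ref{lm:reg} to each $\phi_j\in V_k$, with $z=\mu_j$ and $\omega=k$.

Now let $k\ge k_0$ and $V_k\ne\{0\}$. Let $\alpha<\infty$ be the maximum of $\tn f_k$ over unit vectors $f\in V_k$, and let $f$ attain it. Put $z=(k-1)^2h^2\le1-\tau$. The function $(L-z)f$ lies in $V_k$ and has norm at most $2kh^2$, so $\|(L-z)f\|_\infty\le2kh^2\alpha$. Lemma~\ref{lm:reg} gives
$$\alpha\le C\|e^{-\sigma\Delta/k^2}f\|_\infty+C\alpha/k,$$
and the last term is absorbed when $k_0$ is large.

By~\eqref{eq:AS}, $\|(1-z-S)f\|_2\le Ckh^2$. Define $v_0>0$ by $e^{-tv_0^2}=1-z$, so that $v_0\asymp k$. The function $v\mapsto e^{-tv^2}$ is decreasing, with derivative at most $-ckh^2$ on $[v_0/2,2v_0]$. Thus
$$|1-z-e^{-tv^2}|\ge ckh^2\min\{|v-v_0|,k\}\qquad(v\ge0).$$
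With $a_j=1+\min\{|j-v_0|,k\}$, it follows that $\sum_ja_j^2\|\chi_jf\|_2^2\le C$. By (F3) and Cauchy--Schwarz,
\[
\|e^{-\sigma\Delta/k^2}f\|_\infty^2\le C\sum_{j\ge1}j^{d-1}a_j^{-2}e^{-2\sigma(j-1)^2/k^2}\le Ck^{d-1}.\qedhere
\]
\end{proof}

For $i\in\II$ and $\gamma\in(0,1]$, we use the following notation in the rest of the paper:
$$s=\mu_i,\qquad\omega=\sqrt s/h\asymp i^{1/d},\qquad m=m_i(\gamma),\qquad H=|L-s|+\gamma s\ \text{ on }V.$$
We write $H(f)=\langle Hf,f\rangle$, and let $V'$ be the span of those $\phi_j\in V$ with $\mu_j\le4s$. Note that
\begin{equation}\label{eq:H}
\gamma s\|f\|^2\le H(f),\qquad\EE(f)+s\|f\|^2\le\frac2\gamma H(f).
\end{equation}

\begin{lemma}\label{lm:lev}
For $f\in V$ we have $s\tn f_\omega^2\le C(m/\gamma+h^{-d})H(f)$. For $f\in V'$ we have $s\tn f_\omega^2\le C(m/\gamma)H(f)$ and $\|f\|_\infty\le C\sqrt i\,\|f\|$.
\end{lemma}

\begin{proof}
Write $f=\sum f_k$ with $f_k\in V_k$, and put $g_k=\dist(\omega^2,[(k-1)^2,k^2])$. Then
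$$H(f)\ge h^2\sum_k(g_k+\gamma\omega^2)\|f_k\|^2,\qquad\omega\tn f_\omega\le C\sum_k(k+\omega)k^{(d-1)/2}\|f_k\|,$$
where the second bound is from Lemma~\ref{lm:cluster}. By Cauchy--Schwarz,
$$s\tn f_\omega^2\le CH(f)\sum_{k:\,f_k\neq0}\frac{(k+\omega)^2k^{d-1}}{g_k+\gamma\omega^2}.$$
The terms with $|k-\omega|\le2$ sum to at most $C\omega^{d-1}/\gamma$. For the others, $g_k\ge\frac14|k-\omega|(k+\omega)$. Among them, those with $k\le2\omega+2$ sum to at most $C\omega^d\log(2+\omega)$. The remaining terms are at most $Ck^{d-1}$ each, and sum to at most $Ch^{-d}$. They are absent if $f\in V'$. The last claim follows from Lemma~\ref{lm:cluster} and $\sum_{k\le2\omega+2}k^{d-1}\le Ci$.
\end{proof}

Call $\beta>0$ \emph{admissible} for $(i,\gamma)$ if $\eps^2\le\beta^2\gamma$ and
\begin{equation}\label{eq:adm}
|(\EE_n-\EE)(f)|+s|(\MM_n-\MM)(f)|\le\beta H(f)\qquad\text{for all }f\in V.
\end{equation}

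\begin{lemma}\label{lm:adm}
On $\Omega$, the number $C\eps/\gamma$ is admissible for all $(i,\gamma)$, even without Assumption~\ref{as}(3). With that assumption, there is an event $\Omega'\subset\Omega$ of probability at least $1-\delta$ on which $C\beta_i(\gamma)$ is admissible whenever $\beta_i(\gamma)\le1$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lm:op}(b),(d) and~\eqref{eq:H}.

For the second, Lemma~\ref{lm:lev} gives, for all $x\in M$ and $f\in V$,
$$\Gamma_x(f)+s\Theta_x(f)\le C\big(h^2[f]^2+s\|f\|_\infty^2\big)\le bH(f),\qquad b=C(m/\gamma+h^{-d}).$$
Represent $\Gamma_x$ and $s\Theta_x$ by matrices in an $H$-orthonormal basis of $V$. They lie between $0$ and $b$, and by~\eqref{eq:H} their means are at most $4/\gamma$. Also $b\ell/n=C\gamma\beta_i(\gamma)^2$. Hence (F4), with $v=C\ell$, gives
\begin{equation}\label{eq:lin}
|\nu\Gamma(f)|+s|\nu\Theta(f)|\le C\big(\beta_i(\gamma)+\gamma\beta_i(\gamma)^2\big)H(f)\qquad(f\in V).
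\end{equation}

Let $\gamma_0$ be the power of $2$ in $(h^{2d}/2,h^{2d}]$. Since $|\II|\le\dim V\le Ch^{-d}$, a union bound gives~\eqref{eq:lin} for all $i\in\II$ and all powers of two $\gamma\in[\gamma_0,1]$, with probability at least $1-\delta/2$. After enlarging $C$, it then holds for all $\gamma\in[\gamma_0,1]$. It extends to $\gamma<\gamma_0$ as well. Indeed, the weight $H$ for $\gamma_0$ is at most $\gamma_0/\gamma$ times the weight for $\gamma$, and $\gamma_0\beta_i(\gamma_0)\le C\gamma\beta_i(\gamma)$.

By Lemma~\ref{lm:op}(b),(e) and~\eqref{eq:H}, the terms quadratic in $\nu$ contribute at most $C\eps^2H(f)/\gamma\le C\beta_i(\gamma)^2H(f)$.
\end{proof}

\subsection{Step III: Convergence Rate of Eigenvalues}
We work on $\Omega$. By Lemma~\ref{lm:op}, $\|f\|_X=(1+O(\eps))\|f\|$ for $f\in V$. So restriction to $X$ identifies $V$ with a subspace of $\R^X$. Let $W$ be its orthogonal complement for $\langle\cdot,\cdot\rangle_X$.

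\begin{lemma}\label{lm:W}
For $g\in W$ we have $\|A_ng\|_X\le2\tau\|g\|_X$.
\end{lemma}

\begin{proof}
Let $\|g\|_X=1$, and regard $v=A_ng$ as a function on $M$, so that $\|v\|_{(2)}\le C$. Let $v'$ be the component of $v$ orthogonal to $V$ for $\langle\cdot,\cdot\rangle$. Since $AV=V$, Lemma~\ref{lm:op} gives
$$\|v\|_X^2=\langle g,A_nv\rangle_X\le\langle g,Av\rangle_X+C\eps=\langle g,Av'\rangle_X+C\eps,$$
$$\|Av'\|_X^2\le\|Av'\|^2+C\eps\le\tau^2\|v\|^2+C\eps\le\tau^2\|v\|_X^2+C\eps.$$
Thus $\|v\|_X^2\le\tau\|v\|_X+C\sqrt\eps$, which proves the claim for small $\eps$.
\end{proof}

Let $\beta$ be admissible for $(i,\gamma)$ and at most a small constant $\beta_0$. Let $|z-s|\le3\beta\gamma s$, so that $z\le2s$ and $1-z\ge4\tau$. Put $Q_z=\EE_n-z\MM_n$. For $f,v\in V$ and $g\in W$,
\begin{align}
|Q_z(f,v)-\langle(L-z)f,v\rangle|&\le2\beta H(f)^{1/2}H(v)^{1/2},\label{eq:Q1}\\
Q_z(g)&\ge2\tau\|g\|_X^2,\label{eq:Q2}\\
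|Q_z(f,g)|&\le C\beta H(f)^{1/2}\|g\|_X.\label{eq:Q3}
\end{align}
The first bound follows from~\eqref{eq:adm} by polarization, and the second from Lemma~\ref{lm:W}. For the third, $(L-z)f\in V$ implies $Q_z(f,g)=-\langle(A_n-A)f,g\rangle_X$, and
\begin{equation}\label{eq:res}
\|(A_n-A)f\|_{(2)}^2\le C\eps^2\EE(f)\le C\beta^2H(f).
\end{equation}
Completing the square with~\eqref{eq:Q2} and~\eqref{eq:Q3}, we obtain
\begin{equation}\label{eq:Q4}
Q_z(f+g)\ge Q_z(f)-C\beta^2H(f).
\end{equation}

\begin{lemma}\label{lm:ev}
If $\beta\le\beta_0$ is admissible for $(i,\gamma)$, then $|\hat\mu_i-s|\le3\beta\gamma s$.
\end{lemma}

\begin{proof}
On $\spn\{\phi_1,\dots,\phi_i\}$ we have $L-s=\gamma s-H$. For $f$ in this space and $z=s+3\beta\gamma s$, \eqref{eq:Q1} and~\eqref{eq:H} give
$$Q_z(f)\le-(1-2\beta)H(f)+(1-3\beta)\gamma s\|f\|^2\le0 .$$
So $\hat\mu_i\le z$ by the min-max principle.

On $\spn\{\phi_j\in V:j\ge i\}$ we have $L-s=H-\gamma s$. For $f$ in this space, $g\in W$ and $z=s-3\beta\gamma s$, \eqref{eq:Q1} and~\eqref{eq:Q4} give
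$$Q_z(f+g)\ge(1-3\beta)\big(H(f)-\gamma s\|f\|^2\big)\ge0 .$$
These vectors $f+g$ form a subspace of codimension $i-1$ in $\R^X$. So $\hat\mu_i\ge z$.
\end{proof}

Taking $\gamma=1$ and $\beta=C\eps$ gives $|\hat\mu_i-\mu_i|\le C\eps\mu_i$, without Assumption~\ref{as}(3). Now work on $\Omega'$, and let $C_2$ be a large constant. If $C_2\theta_i\le1$, take $\gamma=C_2\theta_i$. Then $\beta_i(\gamma)^2\le C_2^{-2}+C_2^{-1}$ is small, and Lemmas~\ref{lm:adm} and~\ref{lm:ev} give $|\hat\mu_i-\mu_i|\le C\theta_i\mu_i$. If $C_2\theta_i>1$, this already follows from the bound by $C\eps\mu_i$. This proves (a).

\subsection{Step IV: Convergence Rate of Eigenfunctions}
Let $\beta\le\beta_0$ be admissible, and put $z=\hat\mu_i$ and $\hat\phi=d_{n,h}^{-1/2}\hat u_i$. Then $A_n\hat\phi=(1-z)\hat\phi$ on $M$, $\|\hat\phi\|_X=1$, and $Q_z(\hat\phi,\cdot)=0$. On $X$, write $\hat\phi=f+g$ with $f\in V$ and $g\in W$. Note that $\|f\|\le2$.

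\smallskip
\emph{Proof of (b).} Test $Q_z(\hat\phi,\cdot)=0$ first against $g$ and then against $V$. By \eqref{eq:Q1}--\eqref{eq:Q3},
$$\|g\|_X\le C\beta H(f)^{1/2},\qquad\|H^{-1/2}(L-z)f\|\le3\beta H(f)^{1/2}.$$
The operators $H$ and $L$ commute, and $H\le|L-z|+2\gamma s$. Hence $H(f)^{1/2}\le3\beta H(f)^{1/2}+4\sqrt{\gamma s}$, and so
\begin{equation}\label{eq:f}
H(f)\le C\gamma s,\qquad\|g\|_X+\|H^{-1/2}(L-z)f\|\le C\beta\sqrt{\gamma s}.
\end{equation}
Let $f_0$ be the projection of $f$ on those $\phi_j$ with $|\mu_j-s|<\gamma s$. On the other eigenfunctions $|L-z|\ge H/4$, so
\begin{equation}\label{eq:f0}
H(f-f_0)\le C\beta^2\gamma s,\qquad\|f-f_0\|\le C\beta.
\end{equation}
On all of $M$ we have
$$(1-z)(\hat\phi-f)=-(L-z)f+(A_n-A)f+A_ng .$$
Since $H\le2$, Lemma~\ref{lm:op}, \eqref{eq:res} and~\eqref{eq:f} give
\begin{equation}\label{eq:ext}
\|\hat\phi-f\|_{(2)}\le C\beta\sqrt{\gamma s}.
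\end{equation}
Thus $\|\hat\phi-f_0\|_{(2)}\le C\beta$. As $\eps\le\beta$, both $\|f_0\|_X$ and $\|f_0\|$ equal $1+O(\beta)$. Set $u=d_h^{1/2}f_0/\|f_0\|$. Since $d_{n,h}=d_h+O(\eps)$,
\begin{equation}\label{eq:pt}
|\hat u_i-u|\le C|\hat\phi-f_0|+C\beta|f_0|\qquad\text{on }M.
\end{equation}
With~\eqref{eq:sob} and Lemma~\ref{lm:adm}, this proves both versions of (b).

\smallskip
\emph{Proof of (c).} Let $R=(L-z)\hat\phi=(A_n-A)\hat\phi$. We first show that
\begin{equation}\label{eq:R}
\|S^lR\|_\infty\le\frac{C\eps h\omega}{\sqrt{l+1}}\,\tn{\hat\phi}_\omega\qquad\text{for }0\le l\le(h\omega)^{-2}.
\end{equation}
By Lemma~\ref{lm:op}(a), $\|\partial\hat\phi\|_\infty\le Ch\omega\tn{\hat\phi}_\omega$. So the case $l=0$ follows from Lemma~\ref{lm:op}(c).

For $l\ge1$, fix $x$ and put $\psi=G_{lt}(x,\cdot)(Sp)^{-2}$. Since $p$ is Lipschitz and $S1=1$, (F1) gives $|Sp-p|+\partial Sp\le Ch$. Also $h\omega\le l^{-1/2}$ and $h\le Cl^{-1/2}$. Hence $\|\psi\|_1\le C$ and $\|\partial\psi\|_1\le Cl^{-1/2}$. Using $Q_z(\hat\phi,\psi)=0$ and Lemma~\ref{lm:op}(d), we obtain
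$$|\langle R,\psi\rangle|=\big|(\EE-\EE_n)(\hat\phi,\psi)-z(\MM-\MM_n)(\hat\phi,\psi)\big|\le C\eps h\omega\, l^{-1/2}\tn{\hat\phi}_\omega .$$
Since $d_hp/(Sp)^2=1+O(h)$, we have $\langle R,\psi\rangle=S^lR(x)+O(h\|R\|_\infty)$. This proves~\eqref{eq:R}.

Let $f'$ be the projection of $f$ on $V'$, and put $e=\hat\phi-f'$. Note that $f_0\in V'$, and that $H\ge3s$ on the orthogonal complement of $V'$ in $V$. So~\eqref{eq:f0} and~\eqref{eq:ext} give $\|e\|\le C\beta\sqrt\gamma$. On $V'$ we have $H\le4s$, so~\eqref{eq:f} gives $\|(L-z)f'\|\le Cs\beta\sqrt\gamma$. Since $\gamma i\le Cm$, Lemma~\ref{lm:lev} yields
$$\|(L-z)f'\|_\infty\le Cs\beta\sqrt m,\qquad\tn{f'}_\omega+\tn{f_0}_\omega\le C\sqrt m,\qquad\tn{f'-f_0}_\omega\le C\beta\sqrt m .$$
Apply Lemma~\ref{lm:reg} to $e$, for which $(L-z)e=R-(L-z)f'$. By~\eqref{eq:R},
$$\tn e_\omega\le C\beta\sqrt m+C\eps\log(1/h)\big(\tn e_\omega+\sqrt m\big).$$
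The condition $nh^d\ge C_0\ell^3$ makes $\eps\log(1/h)$ small, so the term $\tn e_\omega$ on the right is absorbed. Hence $\|\hat\phi-f_0\|_\infty\le C\sqrt m\,(\beta+\eps\log(1/h))$, and~\eqref{eq:pt} proves (c). \qed

\section{Proof of Corollary~\ref{cor:main}: Convergence to $\Delta_P$}\label{sec:cor}

Let $p\in C^2$. Then $p\,\Delta_P\,p^{-1}=\Delta+U$, where $U=-(\Delta p)/p$ is bounded. By the Feynman--Kac formula, the kernel $G_t^U$ of $e^{-t(\Delta+U)}$ equals $G_t(1+O(t))$. So $|G_t^U-w|\le Ch^2\bar w$ by~\eqref{eq:w}. Since $e^{-t\Delta_P}$ preserves constants, Lemma~\ref{lm:energy} gives
$$\int f\,(I-e^{-t\Delta_P})f\;p^2=\frac12\iint G_t^U\,f_{xy}^2\,dP\,dP=(1+O(h^2))\,\EE(f).$$
Also $d_h=Sp+O(h^2)=p+O(h^2)$. Thus the Rayleigh quotients of $L$ and $I-e^{-t\Delta_P}$ agree on all of $L^2$ up to a factor $1+O(h^2)$. By the min-max principle,
\begin{equation}\label{eq:bias}
\mu_j=(1-e^{-t\Lambda_j})(1+O(h^2))\qquad\text{uniformly in }j.
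\end{equation}

Since $\Lambda_i\asymp i^{2/d}$, we can choose $\tau$ so that $\II$ contains all $2\le i\le Bh^{-d}$. For these $i$, both $\hat\mu_i$ and $1-e^{-t\Lambda_i}$ lie in $[0,1-4\tau]$, where $\mu\mapsto-\log(1-\mu)$ is Lipschitz. By Theorem~\ref{thm:main}(a) and~\eqref{eq:bias},
$$t|\hat\Lambda_i-\Lambda_i|\le C\mu_i(\theta_i+h^2)\le Ct\Lambda_i(\theta_i+h^2).$$
This is~\eqref{eq:cor}.

Now take $\delta=1/n$, so that $\ell\asymp\log n$ in both (a) and (b). In (a) we have $\ell h^{-d}/n\asymp h^2$. The squared ratio of $\ell\, i\log i/n$ to the first term of $\theta_i$ is at most $C\ell^3/(nh^{d+1})\le C\ell^2h\le C$. This proves (a). For (b), \eqref{eq:cor} and $\Lambda_i^{1/2}\le C/h$ give
\[
|\hat\Lambda_i^{1/2}-\Lambda_i^{1/2}|\le C\Big(h+\sqrt{\frac\ell{nh^{d+1}}}+\frac{\ell^2}{nh^{d+1}}\Big)\to0 .
\]
This completes the proof. \qed

\smallskip
Two remarks of Section 3 also follow from~\eqref{eq:bias}. First, a continuous $p$ is within a factor $1\pm\eta$ of a smooth density, for any $\eta>0$. Replacing $p$ by that density changes the Rayleigh quotients of $L$ and $\Delta_P$ by a factor $1+O(\eta)$, uniformly in $h$. So $4\mu_j/h^2\to\Lambda_j$ for continuous $p$ as well.

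Second, suppose in the setting of Theorem~\ref{thm:low} that $h\to0$ and $nh^{d+1}$ stays bounded. Choose $i\asymp h^{-d}$ with $i\le Bh^{-d}$. With probability at least $1/8$, some $j\le i$ has $|\hat\mu_j-\mu_j|\ge ch$. The map $v\mapsto1-e^{-tv^2}$ is $h$-Lipschitz, so $|\hat\Lambda_j^{1/2}-\Lambda_j^{1/2}|\ge c-Ch$. Thus the conclusion of Corollary~\ref{cor:main}(b) fails.

\section{Proof of Theorem~\ref{thm:low}: Sharpness on the Sphere}

Take $\tau=1/16$. By symmetry $d_h$ is constant, and $L$ is a scalar on the space $E_j$ of spherical harmonics of degree $j$. By the comparison of Rayleigh quotients in Section~\ref{sec:cor}, this scalar is $(1-e^{-tj(j+d-1)})(1+O(h^2))$.

We have $i\asymp k^d$, so $kh$ is small. It follows that $i\in\II$, that $\phi_1,\dots,\phi_i$ span $E_0\oplus\dots\oplus E_k$, and that $L=s\asymp k^2h^2$ on $E_k$. Every other eigenvalue is at distance at least $\gamma s$ from $s$, where $\gamma=c/k$.

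Let $N=\dim E_k\asymp i^{1-1/d}$, and let $\Phi:\Sb^d\to\R^N$ list an $L^2(P)$-orthonormal basis of $E_k$. By the addition formula, $\Phi(x)\cdot\Phi(y)=NZ(\rho(x,y))$. Here $Z$ is an even trigonometric polynomial of degree $k$, with $|Z|\le Z(0)=1$ and $Z''(0)=-k(k+d-1)/d$. Bernstein's inequality for trigonometric polynomials gives $|Z''|\le k^2$ and $|Z^{(4)}|\le k^4$. Hence
\begin{equation}\label{eq:Z}
1-Z(\rho)\le\frac{k^2\rho^2}2\ \text{ for all }\rho,\qquad0\le Z(\rho)\le1-\frac{k^2\rho^2}{4d}\ \text{ for }k\rho\le d^{-1/2}.
\end{equation}

\subsection{Splitting of an Eigenspace}
For $f\in E_k$ we have $Af=(1-s)f$. Expanding the square in $\Gamma_x$ gives
$$\Gamma_x(f)-s\Theta_x(f)=-(1-s)\,d_h\,L(f^2)(x).$$
This is the finite-bandwidth form of the first-order term in~\cite{BP}. In the orthonormal basis $d_h^{-1/2}\Phi$, this form has the matrix $Y_x=-(1-s)L(\Phi\Phi^T)(x)$, which has mean zero. By symmetry, $\alpha=\|Y_x\|_{\HS}$ does not depend on $x$. Pairing $Y_x$ with $\Phi(x)\Phi(x)^T$, whose norm is $N$, and using~\eqref{eq:Z}, we get
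$$\alpha\ge\frac{(1-s)N}{d_h}\int w(x,y)\big(1-Z(\rho(x,y))^2\big)\,dP(y)\ge cNs .$$

Let $\bar Y=P_nY$. Then $\Ex\|\bar Y\|_{\HS}^2=\alpha^2/n$ and $\Ex\|\bar Y\|_{\HS}^4\le3\alpha^4/n^2$. By the Paley--Zygmund inequality, $\|\bar Y\|_{\HS}^2\ge\alpha^2/(4n)$ with probability at least $3/16$. The intersection of this event with $\Omega'$ has probability at least $1/8$. On it, the operator norm of $\bar Y$ is at least $cs\sqrt{N/n}$. By Lemma~\ref{lm:op}(b),(e), there is a unit vector $f_0\in E_k$ such that $q_0=Q_s(f_0)$ satisfies
\begin{equation}\label{eq:q0}
|q_0|\ge cs\sqrt{N/n}-C\eps^2s .
\end{equation}

Put $\zeta=\ell^2/(nh^d)$, and let $\beta=C\beta_i(\gamma)$ be as in Lemma~\ref{lm:adm}. Then $\beta^2\gamma\le C\zeta$. If $\beta>\beta_0$, then $1/k\le C\zeta$, so $N/n\le C\zeta/k\le C\zeta^2$. In that case the first inequality in~\eqref{eq:low} is trivial.

Suppose that $\beta\le\beta_0$. By~\eqref{eq:adm}, $|q_0|\le\beta\gamma s$ and $|\|f_0\|_X^2-1|\le\beta\gamma$. Hence, for $|z-s|\le3\beta\gamma s$,
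$$Q_z(f_0)=q_0+s-z+O(\beta^2\gamma s).$$
Let $f_-$ and $f_+$ be combinations of the $\phi_j\in V$ with $\mu_j<s$ and with $\mu_j>s$, respectively. On these spaces $|L-z|\ge H/4$, so~\eqref{eq:Q1} gives
$$\pm Q_z(f_\pm)\ge\tfrac18H(f_\pm),\qquad|Q_z(f_0,f_\pm)|\le2\beta\sqrt{\gamma s}\,H(f_\pm)^{1/2}.$$
Completing squares and using~\eqref{eq:Q4}, we find for $a\in\R$ and $g\in W$ that
\begin{align*}
Q_z(af_0+f_-)&\le a^2(q_0+s-z+C\beta^2\gamma s),\\
Q_z(af_0+f_++g)&\ge a^2(q_0+s-z-C\beta^2\gamma s).
\end{align*}
The first family of vectors has dimension $i-N+1$, and the second has codimension $i-1$. The values $z=s+q_0\pm C\beta^2\gamma s$ lie in the permitted range when $\beta_0$ is small. By the min-max principle,
$$\hat\mu_{i-N+1}\le s+q_0+C\zeta s,\qquad\hat\mu_i\ge s+q_0-C\zeta s .$$
Since $\mu_{i-N+1}=\mu_i=s$, we get $e_i\ge|q_0|/s-C\zeta$ for either sign of $q_0$. With~\eqref{eq:q0}, this proves the first inequality in~\eqref{eq:low}.

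\subsection{Shift of the Trace}
Let $\hat M$ and $\hat E$ be the matrices of $\MM_n$ and $\EE_n$ in the basis $\phi=(\phi_1,\dots,\phi_i)^T$. Put $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_i)$ and $K=\hat E-\hat M\Sigma$. On $\Omega$ we have $\hat M\ge\frac12I$, so the Rayleigh--Ritz principle gives
\begin{equation}\label{eq:tr}
\sum_{j\le i}(\hat\mu_j-\mu_j)\le\tr(\hat M^{-1}K)\le\tr K+2\|\hat M-I\|_{\HS}\|K\|_{\HS}.
\end{equation}

The matrices $\hat M$ and $\hat E$ are the averages, over all $n^2$ pairs of sample points, of the kernels
$$\tfrac12w(x,y)\big(\phi\phi^T(x)+\phi\phi^T(y)\big)\qquad\text{and}\qquad\tfrac12w(x,y)\,\phi_{xy}\phi_{xy}^T .$$
We have $|\phi(x)|^2=i/d_h$. The first bound in~\eqref{eq:Z}, applied to each degree, gives $|\phi_{xy}|^2\le Cik^2\rho^2$. So the two kernels have trace norm at most $Ci\bar w$ and $Cis\bar w$.

Let $\eta=w(x,x)/(nd_h)\asymp(nh^d)^{-1}$. The diagonal pairs contribute nothing to $\hat E$. To $\hat M$ they contribute $\eta\, d_hP_n(\phi\phi^T)$, which has mean $\eta I$ and total variance at most $\eta^2i^2/n$. Therefore
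$$\Ex\hat M=(1-\tfrac1n+\eta)I,\qquad\Ex\hat E=(1-\tfrac1n)\Sigma,\qquad\Ex K=-\eta\Sigma .$$

By Hoeffding's variance formula~\cite{Hoef}, the average of a symmetric kernel $F$ over distinct pairs has variance at most
$$\frac4n\operatorname{Var}\Ex[F(x_1,x_2)\mid x_1]+\frac4{n^2}\Ex F(x_1,x_2)^2 .$$
Summing over the entries and using $\iint\bar w^2\le Ch^{-d}\le Cn$, we obtain
$$\Ex\|\hat M-I\|_{\HS}^2+s^{-2}\,\Ex\|K\|_{\HS}^2\le C(i^2/n+i\eta^2).$$
By the addition formula, the kernel of $\tr K$ depends only on $\rho(x,y)$. So its conditional mean and its diagonal are constant, and $\operatorname{Var}\tr K\le C(is\eta)^2h^d$.

Finally, $\tr\Sigma\ge cis$ by Lemma~\ref{lm:energy}. By~\eqref{eq:tr} and the inequalities of Chebyshev and Markov, with probability at least $1/2$,
$$\sum_{j\le i}(\hat\mu_j-\mu_j)\le-is\eta\,\big(c-Ch^{d/2}-Cih^d-C\eta\big).$$
The bracket is at least $c/2$ when $h$, $ih^d$ and $(nh^d)^{-1}$ are small enough. This proves the second inequality in~\eqref{eq:low}. \qed

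\section{Conclusion}

We have found, up to logarithms, the worst-case sampling error of graph Laplacian eigenvalues as a function of the sample size, the bandwidth and the index. Several questions remain. We do not know the optimal logarithmic factors, and we do not claim that the eigenfunction bounds are sharp in $i$ and $\gamma$. Our lower bound $\sqrt{i^{1-1/d}/n}$ uses the large multiplicities of the sphere, so a smaller error may hold on manifolds with a more evenly spread spectrum. The lower bounds concern the graph Laplacian studied here. Whether another estimator can recover substantially more than $n^{d/(d+1)}$ frequencies is not addressed.

\end{document}
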